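# A Decision Procedure for Context-Sensitive Temporal Probability Models over Unbounded Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Ngo, Haddawy and Helwig gave a sound and complete query answering procedure for context-sensitive temporal probabilistic knowledge bases. Their theorem needs a finite time window, acyclic and allowed rules, and a query at a constant time. We give a terminating, sound and complete procedure for windows that may be infinite in both directions. A variable may have infinitely many ancestors, in the past and in the future, so the knowledge base may induce many distributions. The procedure decides whether they agree on the query and, if so, computes the common posterior exactly. The query time may be a variable, and queries and evidence may be monadic second-order properties of the history. For explicitly given periodic networks, existence of an answer and uniqueness of the distribution are both PSPACE-complete. Entailment of an inequality, by contrast, is undecidable.

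## 1 Introduction

Many processes that an agent reasons about were under way long before the agent took an interest in them. A patient arrives with a condition of unknown age. We may know how the condition changes from one moment to the next and still have no grounds for a prior at any moment. A finite Bayesian network forces us to supply one, and does not tell us which conclusions depend on that choice.

Ngo, Haddawy and Helwig [20] defined a logic in which this question can be posed. A knowledge base induces a set of distributions, and an answer is correct if it holds in all of them. Their main result [20, Theorem 3] says that a backward chaining algorithm, Q-procedure, is sound and complete. It makes four assumptions:

1. Time is confined to a finite window $[\iota,\tau]$.
2. The knowledge base is acyclic and allowed, in the sense of logic programming.
3. The query is at a constant time.
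4. The relevant sentences are completely quantified and consistent. That is, they give each variable a table and no variable influences itself.

Under these assumptions only one distribution is induced. Later work on infinite models obtains uniqueness by excluding infinite chains of ancestors [17, 18, 19]. Work that admits such chains gives existence theorems, approximations and sufficient conditions for uniqueness [11, 22, 24].

We show that query answering is decidable with infinite chains of ancestors and without uniqueness (Theorem 3). We drop assumptions 1 and 3. Of assumption 2 we keep only the acyclicity of the context base, which is part of the definition of the language. For infinite windows we ask that combining rules ignore the numerical values of time stamps, a condition without which the problem is undecidable.

One might try to compute the least and greatest probability of the query and compare them. But it is undecidable whether the greatest probability exceeds $1/2$ (Theorem 5). Instead we construct a quadratic form that vanishes exactly when the induced distributions agree (Theorem 2), and we evaluate it in rational arithmetic.

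Section 2 introduces a running example, and Section 3 recalls the language. Section 4 develops the semantics and the quadratic form. Section 5 presents the procedure, its correctness, its cost and its limits. We then return to the example and close with related work.

## 2 The Recurrent Arrhythmia Domain

We use a small relative of the cardiac domain of [20], with invented numbers. At each integer time a patient's *rhythm* is normal sinus rhythm (*nsr*) or atrial fibrillation (*af*). The heart has a *type*, *stable* or *labile*, which persists from each time to the next. Without treatment, the rhythm changes in one step with probability $0.1$ in a stable heart and $0.3$ in a labile heart. One step after a shock, the rhythm is *nsr* with probability $0.6$ in a stable heart and $0.9$ in a labile heart.

There is no first time point and no prior on the type. We plan a shock at time $-1$, and we ask at which times this knowledge determines the probability of a normal rhythm. Backward chaining does not terminate on any instance of this query.

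## 3 The Representation Language

We use the function-free language of [20]. Predicates are either *context* predicates (c-predicates) or *probabilistic* predicates (p-predicates). A predicate has at most one time attribute, which ranges over $\mathbb Z$. Its other attributes have finite domains. A time term is an integer $c$ or an expression $t+c$ with $t$ a variable. The last attribute of a ground p-atom is a value, and the rest of the atom names a random variable.

A knowledge base $KB=\langle PD,PB,CB,CR\rangle$ has four finite parts.

- $PD$ declares the predicates and their domains.
- $PB$ contains universally quantified sentences $(P(A_0\mid A_1,\dots,A_j)=\alpha)\leftarrow L_1,\dots,L_l$. The $A_i$ are p-atoms, the $L_i$ are c-literals and $\alpha$ is rational. A sentence may use several time variables, and offsets may have either sign.
- $CB$ is an acyclic normal logic program on the c-predicates.
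- $CR$ gives each p-predicate a *combining rule*. This is an algorithm that merges a finite set of ground, context-free sentences with a common consequent into one such sentence. The antecedents of the input must be *coherent*, meaning that they give no variable two values. The antecedents of the output are drawn from them.

When the window is infinite, we assume that each combining rule commutes with strictly increasing relabellings of the time points in its input. Noisy-OR has this property, as does a rule that prefers the most recent influence.

An inference problem adds a finite set $C$ of c-atoms, a finite set $E$ of p-atoms whose ground instances are coherent, and a window with $-\infty\le\iota\le\tau\le\infty$. The evidence $E$ may contain time variables, so it may constrain infinitely many random variables. A *complete query* is a p-atom whose value attribute is a variable. Its other attributes, including time, may also be variables.

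## 4 Declarative Semantics

### 4.1 The Relevant Network

The completion of the acyclic program $C\cup CB$ has exactly one Herbrand model [4], and contexts are evaluated in it. As in [20], $RAS$ is the least set of ground p-atoms that

- contains the ground instances of $E$,
- is closed under changing the value attribute, and
- contains the consequent of each ground sentence whose context holds and whose antecedents it contains.

An atom is *relevant* if it lies in $RAS$ and is untimed or timed within the window. A *relevant sentence* is the probabilistic part of a ground sentence whose context holds and whose p-atoms are relevant. Applying the combining rules to the maximal coherent sets of relevant sentences with a common consequent gives the $(\iota,\tau)$-CRPB of [20].

**Definition 1** *A* network *is a countable directed graph $V$ without directed cycles. Each node $v$ has a finite value set $D_v$, a finite parent set $pa(v)$ and a rational conditional probability table $\kappa_v$. An inference problem is* well formed *if each atom is the consequent of finitely many relevant sentences and the $(\iota,\tau)$-CRPB is the list of table entries of a network on the relevant variables.*

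The first requirement lets the combining rules be applied. The second is assumption 4. Infinite paths are permitted in both directions.

### 4.2 Independence and Answers

Write $u\prec v$ if there is a nonempty directed path from $u$ to $v$. Let $nd(v)=\{w\ne v: v\not\prec w\}$ be the set of nondescendants of $v$. For an assignment $x$, abbreviate $\kappa_v(x_v\mid x_{pa(v)})$ to $\kappa_v(x)$.

**Definition 2** *A probability measure $P$ on $\prod_v D_v$ is* induced *if, for every node $v$, every finite $F$ with $pa(v)\subseteq F\subseteq nd(v)$ and every $x$,*

$$P(x_{F\cup\{v\}})=\kappa_v(x)\,P(x_F).\tag{1}$$

*We write $\mathcal G$ for the set of induced distributions.*

This is Definition 8 of [20], or Definition 12 when the window is finite. We read independence from the nondescendants jointly, as the uniqueness theorem of that paper requires.

We also write $E$ for the event that all relevant instances of the evidence hold. We write $P(f)$ for the expectation of $f$. A function is *local* if it depends on finitely many nodes.

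**Definition 3** *A probability vector $(\alpha_a)_{a\in D_v}$ is a* correct answer *for a relevant variable $v$ if $P(X_v=a,\,E)=\alpha_aP(E)$ for all $a\in D_v$ and all $P\in\mathcal G$.*

This is the notion of [20, Definitions 14 and 15]. A variable need not have a correct answer.

We can treat more general queries. A *temporal condition* is a monadic second-order (MSO) formula over $(\mathbb Z,<)$ with integer constants, whose atomic formulas may include p-atoms with all non-time attributes ground. Irrelevant atoms count as false. An example is "after time $t$ the rhythm is eventually normal forever". Definition 3 applies to the truth value of a condition. A closed condition may also be conjoined to the event $E$, with $RAS$ left unchanged.

### 4.3 Periodic Form

**Definition 4** *A network is* periodic *if its node set is $U\times\mathbb N$ with $U$ finite, and its* slices *$V_k=U\times\{k\}$ satisfy the following.*

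1. *The value set of $(u,k)$ depends only on $u$. Every arc lies within a slice or joins adjacent slices.*
2. *For $k\ge1$, the shift $(u,j)\mapsto(u,j+1)$ carries the parents and tables of $V_k$ to those of $V_{k+1}$.*
3. *The pattern of arcs between $V_k$ and $V_{k+1}$ is the same for all $k\ge0$.*

If only the first two conditions hold, merging $V_{2k}$ with $V_{2k+1}$ for every $k$ secures the third.

We use the theorems of Büchi and McNaughton in the following form [25]. An MSO formula over $(\mathbb N,<)$ can be effectively translated into an equivalent deterministic Muller automaton. In particular, an MSO-definable subset of $\mathbb N$ is ultimately periodic, with computable threshold and period. By interleaving positive and negative integers, a definable subset of $\mathbb Z$ is effectively ultimately periodic in both directions.

**Proposition 1** *From a well-formed problem one can compute a periodic network whose nodes are the relevant variables and deterministic copies of some of them. Forgetting the copies is a bijection between the two sets of induced distributions.*

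*Proof.* Instantiate all non-time variables. Each timed predicate becomes finitely many subsets of $\mathbb Z$, and each untimed predicate finitely many truth values. The context model is the unique solution of a first-order condition on these objects. $RAS$ is the least solution of another such condition. Both are therefore MSO-definable, and so is relevance.

Consider a sentence with time variables $t_1,\dots,t_j$. Each of its literals mentions at most one of them. Hence the tuples that give relevant instances form a product $\Theta_1\times\dots\times\Theta_j$ of definable sets. Discard the sentence if it has no relevant instance. If $t_i$ occurs in an antecedent but not in the consequent, then $\Theta_i$ is finite, since otherwise one atom would be the consequent of infinitely many relevant sentences.

Compute a common threshold $L_0$ and period $p\geq 1$ for all the $\Theta_i$ and all the relevance sets. Take $L_0$ so large that $[-L_0,L_0]$ contains all time constants and all finite $\Theta_i$. Let $r$ bound the absolute values of the offsets. Put $L=L_0+r$, and replace $p$ by a multiple that is at least $2r$.

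Let the *core* consist of the relevant variables that are untimed or timed in $[-L,L]$. For $k\ge0$, let $B_k$ consist of those at times $t$ with $L+kp<|t|\le L+(k+1)p$. Moving $p$ steps away from $0$ is a bijection $B_k\to B_{k+1}$. Parents of core variables lie in the core or in $B_0$. Parents of variables in $B_k$ lie in the core or in blocks $B_j$ with $|j-k|\le1$.

Let $v\in B_k$ with $k\ge1$, say at a positive time. In a relevant sentence for $v$, the atoms that share the consequent's time variable are timed above $L$, and the other atoms belong to the core. The relabelling that adds $p$ to all times above $L$ is strictly increasing. It maps the relevant sentences for $v$ bijectively to those for the image of $v$ in $B_{k+1}$. It therefore carries the table of $v$ to the table of that image. Negative times are symmetric.

For each core variable $g$, put $g^{(0)}=g$ and add nodes $g^{(k)}$, $k\ge1$, where $g^{(k)}$ copies its only parent $g^{(k-1)}$. Let the variables of $B_k$ use $g^{(k)}$ in place of $g$. Take slice $k$ to consist of $B_k$ and the $g^{(k)}$, and merge slices in pairs. The result is periodic.

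At a copy, (1) says only that the copy equals its parent almost surely. The order $\prec$ on the original nodes is unchanged. For an original node $v$, a copy of $g$ lies in $nd(v)$ exactly when $g$ does. Thus, once the copies agree with their originals, (1) at $v$ is unchanged. ∎

From now on we fix a periodic network. Let $n=|U|$, let $\Sigma$ be the set of assignments to one slice, and let $d=|\Sigma|$. A history is a word $y_0y_1\cdots$ over $\Sigma$.

### 4.4 Model Theory

For $N\ge1$ let $W_N=V_0\cup\dots\cup V_N$. Let $\mathcal G_N$ be the set of distributions on assignments to $W_N$ that satisfy (1) for all $v\in W_{N-1}$ and all admissible $F\subseteq W_N$. Here $\prec$ and $nd$ always refer to the whole infinite network. By summation, it is enough to require (1) for $F=nd(v)\cap W_N$.

Each $\mathcal G_N$ is compact and convex, and marginalization maps $\mathcal G_{N+1}$ into $\mathcal G_N$. A measure lies in $\mathcal G$ exactly when its marginal on each $W_N$ lies in $\mathcal G_N$.

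Put $\kappa^N_v=\kappa_v$ for $v\in W_{N-1}$ and $\kappa^N_v=1/|D_v|$ for $v\in V_N$. Define

$$\mu_N(x)=\prod_{v\in W_N}\kappa^N_v(x).$$

Call $A\subseteq W_N$ *ancestral* if it contains every $u\in W_N$ with $u\prec v$ for some $v\in A$. Summing out the other nodes in reverse topological order gives

$$\mu_N(x_A)=\prod_{v\in A}\kappa^N_v(x)\qquad\text{for ancestral }A.\tag{2}$$

Finally, put $m(f)=\sup_{P\in\mathcal G}|P(f)|$ and $m_N(f)=\max_{P\in\mathcal G_N}|P(f)|$.

**Lemma 1** *We have $\mu_N\in\mathcal G_N$, and $P\le d\,\mu_N$ for all $P\in\mathcal G_N$. For local $f$, $m_N(f)\to m(f)$.*

*Proof.* The set $nd(v)\cap W_N$ and its union with $\{v\}$ are ancestral, so (2) gives $\mu_N\in\mathcal G_N$.

Let $P\in\mathcal G_N$. List $W_N$ in an order compatible with $\prec$, and reveal $x$ one node at a time. The nodes listed before $v\in W_{N-1}$ include its parents and none of its descendants. Revealing $x_v$ therefore multiplies the probability by $\kappa_v(x)$. Revealing a node of $V_N$ cannot increase the probability. Hence $P(x)\le\prod_{v\in W_{N-1}}\kappa_v(x)=d\,\mu_N(x)$.

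The sequence $m_N(f)$ is nonincreasing and bounded below by $m(f)$. Choose a maximizer for each $N$, and pass to a subsequence along which the marginals on every $W_M$ converge. By Kolmogorov's extension theorem, the limits define some $P\in\mathcal G$ with $|P(f)|=\lim m_N(f)$. ∎

The $\mu_N$ need not converge, so we use the Abel limit

$$\operatorname{Lim}_j s_j=\lim_{z\uparrow1}\,(1-z)\sum_{j\ge0}s_jz^j .$$

It is linear and monotone, is unaffected by dropping initial terms, and extends the ordinary limit. For a rational square matrix $K$, let $K^\circ$ be the constant term in the Laurent expansion of $(1-z)(I-zK)^{-1}$ at $z=1$. This is a computable rational matrix.

**Lemma 2** *If the scalar sequence $aK^jb$ is bounded, then $\operatorname{Lim}_j aK^jb=aK^\circ b$.*

*Proof.* The function $(1-z)\sum_j aK^jb\,z^j$ is analytic for $|z|<1$. It equals the rational function $(1-z)\,a(I-zK)^{-1}b$ near $0$, and hence on the whole disc. It is bounded on $[0,1)$, so the rational function has no pole at $1$. Its value there is its constant Laurent coefficient, which is $aK^\circ b$. ∎

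The powers $K^j$ themselves need not be bounded.

**Theorem 1** *The formula $\mu(f)=\operatorname{Lim}_N\mu_N(f)$, for local $f$, defines an induced distribution. Every $P\in\mathcal G$ satisfies $P\le d\,\mu$. Under $\mu$, the pairs $i_k=(y_k,y_{k+1})$ form a homogeneous finite Markov chain with computable rational parameters.*

*Proof.* Let $a(i_0)$ be the product of the tables of slice $0$. Let $K(i_{k-1},i_k)$ be the product of the tables of slice $k\ge1$, and let $K$ vanish on pairs that do not overlap correctly. For $N>k$,

$$\mu_N(y_0,\dots,y_{k+1})=a(i_0)K(i_0,i_1)\cdots K(i_{k-1},i_k)\,(K^{N-1-k}\mathbf 1)(i_k)/d .$$

This lies in $[0,1]$. By Lemma 2 its Abel limit is

$$a(i_0)K(i_0,i_1)\cdots K(i_{k-1},i_k)\,\eta(i_k),\qquad \eta=K^\circ\mathbf 1/d.\tag{3}$$

The resulting marginals are consistent. The marginal on $W_M$ is a limit of convex combinations of members of $\mathcal G_M$, so $\mu\in\mathcal G$. Lemma 1 gives $P\le d\mu$ on local events, and hence on all events.

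By (3), $\eta$ is positive on every pair that occurs with positive probability. On these pairs, (3) describes the chain with initial law $a(i)\eta(i)$ and transition probabilities $K(i,i')\eta(i')/\eta(i)$. ∎

### 4.5 A Test for Logical Consequence

Theorem 1 supplies a candidate answer, the posterior under $\mu$. It remains to decide whether every induced distribution agrees with it.

Fix $N$ and work in $L^2(\mu_N)$, the space of functions on the support of $\mu_N$. Let $\mathcal L_N$ be the subspace of those $h$ for which the signed measure $h\mu_N$ satisfies the equations (1) that define $\mathcal G_N$. Let $\Pi_N$ be the orthogonal projection onto $\mathcal L_N$, and put

$$q_N(f,g)=\langle f,\Pi_Ng\rangle .$$

For ancestral $A$, let $\mathbb E_A$ be conditional expectation given $x_A$, and let $\max A$ be the set of $\prec$-maximal members of $A$. Let $\mathcal A_N$ be the family of ancestral sets with $\max A\subseteq V_N$. It includes the empty set.

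**Lemma 3** *We have*

$$\Pi_N=\sum_{A\in\mathcal A_N}\ \sum_{J\subseteq\max A}(-1)^{|J|}\,\mathbb E_{A\setminus J}.\tag{4}$$

*In particular, $\|\Pi_Nf\|_\infty\le3^n\|f\|_\infty$ for every $N$.*

*Proof.* Let $A$ and $A'$ be ancestral. By (2), the marginal on $A\cup A'$ is a function of $x_A$ times a function of $x_{A'}$. So $x_A$ and $x_{A'}$ are independent given $x_{A\cap A'}$, and

$$\mathbb E_A\mathbb E_{A'}=\mathbb E_{A\cap A'} .$$

For ancestral $A$, define the self-adjoint operator $R_A=\sum_{J\subseteq\max A}(-1)^{|J|}\mathbb E_{A\setminus J}$. We need two facts.

First, $\sum_AR_A=I$, where the sum is over all ancestral sets. Indeed, the pairs $(A,J)$ with $A\setminus J=A'$ correspond to the sets $J$ of minimal elements of $W_N\setminus A'$. Their signs sum to zero unless $A'=W_N$.

Second, $\mathbb E_{A'}R_A$ equals $R_A$ if $A\subseteq A'$, and equals $0$ otherwise. The first case is immediate. In the other case some $v\in\max A$ lies outside $A'$, and the terms for $J$ and $J\cup\{v\}$, with $v\notin J$, cancel.

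For $v\in W_{N-1}$, let $F=nd(v)\cap W_N$ and $\Delta_v=\mathbb E_{F\cup\{v\}}-\mathbb E_F$. The marginal of $h\mu_N$ on an ancestral set $A$ is $(\mathbb E_Ah)\,\mu_N(x_A)$. By (2), equation (1) at $v$ is therefore equivalent to $\Delta_vh=0$. By the second fact, $\Delta_vR_A$ equals $R_A$ if $v\in\max A$, and equals $0$ otherwise.

It follows that the right side of (4), which is $\sum_{A\in\mathcal A_N}R_A$, maps into $\mathcal L_N$. Suppose $h\in\mathcal L_N$ and $A\notin\mathcal A_N$. Choose $v\in\max A\cap W_{N-1}$. All these operators commute, so $R_Ah=R_A\Delta_vh=0$. By the first fact, the right side of (4) fixes $h$. Being self-adjoint, it is $\Pi_N$.

An ancestral set is determined by its maximal members. So (4) has at most $3^n$ terms, and none of them increases the supremum norm. ∎

**Lemma 4** *If $f$ depends only on $W_N$ and $|f|\le1$, then*

$$3^{-n}q_N(f,f)\le m_N(f)\le\sqrt{d\,q_N(f,f)} .$$

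*Proof.* Let $P\in\mathcal G_N$. By Lemma 1, $P=h\mu_N$ with $h\in\mathcal L_N$, $0\le h\le d$ and $\mu_N(h)=1$. Thus $\|h\|_2^2\le d$, and

$$|P(f)|=|\langle h,\Pi_Nf\rangle|\le\sqrt d\,\|\Pi_Nf\|_2=\sqrt{d\,q_N(f,f)} .$$

For the other bound, let $g=3^{-n}\Pi_Nf$. By Lemmas 1 and 3, the functions $1\pm g$ are nonnegative members of $\mathcal L_N$. Each measure $(1\pm g)\mu_N$ is therefore a nonnegative multiple of a member of $\mathcal G_N$. Hence $|\langle1\pm g,f\rangle|\le m_N(f)\,\mu_N(1\pm g)$. Adding the two inequalities gives $2\langle g,f\rangle\le2m_N(f)$. ∎

Neither constant depends on $N$. To pass to the limit, we express $q_N$ through powers of one fixed matrix.

A *letter* is a triple $s=(y,y',A)\in\Sigma\times\Sigma\times2^U$. A sequence of letters $s_0,\dots,s_N$ encodes two assignments $x,x'$ to $W_N$ and a subset of $W_N$. Write $j_k=(s_k,s_{k+1})$.

**Lemma 5** *One can compute rational vectors $\lambda,\rho$ and a rational matrix $T$, indexed by pairs of letters, such that for all $N\geq1$ and all $f,g$ on $W_N$,*

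$$q_N(f,g)=\sum_{s_0,\dots,s_N}f(x)\,g(x')\,\lambda(j_0)\,T(j_0,j_1)\cdots T(j_{N-2},j_{N-1})\,\rho(j_{N-1}).\tag{5}$$

*The matrix $T$ vanishes on pairs that do not overlap correctly.*

*Proof.* We first account for paths that leave $W_N$. Write $u\,\sigma\,u'$ if a nonempty path leads from $(u,k)$ to $(u',k)$ within slices $k,k+1,\dots$. This relation is the same for all $k\ge1$. Splitting a path at its visits to slice $k$ shows that $\sigma$ is the least transitive relation with two properties:

- It contains the arcs within a slice $k\ge1$.
- It contains $(u,u')$ whenever $(u,k)\to(w,k+1)$ and $(w',k+1)\to(u',k)$ are arcs, with $w=w'$ or $w\,\sigma\,w'$.

So $\sigma$ is computable in polynomial time. Let $\Gamma_N$ consist of the arcs within $W_N$ together with the relation $\sigma$ on $V_N$. Its transitive closure is the restriction of $\prec$ to $W_N$. Therefore $A\in\mathcal A_N$ exactly when both of the following hold:

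(i) a node of $W_{N-1}$ is in $A$ if and only if one of its $\Gamma_N$-successors is;

(ii) a node of $V_N$ is in $A$ whenever one of its $\Gamma_N$-successors is.

For such $A$, the set $\max A$ consists of the members of $A$ with no successor in $A$.

Next, (2) gives, for ancestral $A'$,

$$\langle f,\mathbb E_{A'}g\rangle=\sum_{x,x'}f(x)g(x')\prod_{v\in W_N}\kappa^N_v(x)\prod_{v\in A'}[x_v=x'_v]\prod_{v\in W_N\setminus A'}\kappa^N_v(x').$$

Substitute this into (4) with $A'=A\setminus J$. Let $A$ range over all subsets of $W_N$, multiply by the indicators of (i) and (ii), and group the factors by slice.

The factors of slice $0$ depend only on $j_0$, and they define $\lambda$. For $0<k<N$, the factors of slice $k$ are a function of $s_{k-1},s_k,s_{k+1}$. By Definition 4 this function does not depend on $k$, and it defines $T$. The set $J$ affects only slice $N$. The factors of that slice, summed over $J$ with signs, are a function of $j_{N-1}$ that does not depend on $N$. This defines $\rho$. ∎

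These constructions also decide whether a problem is well formed. Finiteness of the sets $\Theta_i$ is decidable, and only finitely many tables need checking. A directed cycle has a lowest slice, so one exists exactly when $\Gamma_1$ has a cycle or a loop.

**Theorem 2** *For local $f,g$, the limit $q(f,g)=\operatorname{Lim}_Nq_N(f,g)$ exists. It extends to a continuous, symmetric, positive semidefinite bilinear form on $L^2(\mu)$, with $q(f,1)=\mu(f)$. For every measurable $f$ with $|f|\le1$,*

$$3^{-n}q(f,f)\ \le\ \sup_{P\in\mathcal G}|P(f)|\ \le\ \sqrt{d\,q(f,f)} .\tag{6}$$

*In particular, $P(f)=0$ for all induced $P$ if and only if $q(f,f)=0$.*

*Proof.* For local $f,g$, equation (5) shows that $q_N(f,g)$ has the form $aT^{N-N_0}\rho$ for all $N\geq N_0$, for some $a$ and $N_0$. It is bounded by $\|f\|_\infty\|g\|_\infty$, so Lemma 2 applies.

Since $\Pi_N$ is an orthogonal projection that fixes $1$, we have $0\le q_N(f,f)\le\mu_N(f^2)$ and $q_N(f,1)=\mu_N(f)$. These relations pass to Abel limits. Local functions are dense in $L^2(\mu)$, which gives the extension.

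For local $f$, take Abel limits in $3^{-n}q_N(f,f)\le m_N(f)$ and $m_N(f)^2\le d\,q_N(f,f)$. By Lemma 1 this gives (6).

For general $f$, choose local functions $f_M\to f$ in $L^2(\mu)$ with $|f_M|\le1$. Then $q(f_M,f_M)\to q(f,f)$. By Theorem 1, $|m(f)-m(f_M)|\le d\,\mu(|f-f_M|)\to0$. ∎

## 5 Query Answering Procedure

A query with a time variable may have infinitely many instances, so its answers need a finite description. We use *linear sequences* $k\mapsto aS^kb$, given by a rational matrix and two rational vectors. These are the rational linear recurrence sequences. They are effectively closed under sums and products, by direct sums and Kronecker products.

Call a family of events $(H_k)_{k\ge0}$ *regular* if some deterministic Muller automaton accepts a history with position $k$ alone marked exactly when the history lies in $H_k$. A single event is treated as a constant family. Regular families are effectively closed under intersection.

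The evidence event is regular, and so is the family $H_k=\{X_{(u,k)}=a\}$. Temporal conditions give further examples. The construction of Proposition 1 codes a time point by a slice number and one of finitely many positions, and the order of $\mathbb Z$ is definable in this coding. Hence the instances of a condition $\varphi(t)$ fall into finitely many regular families, whose automata can be computed.

**Lemma 6** *Given regular families $(H_k)$ and $(H'_k)$, one can compute $k\mapsto q(1_{H_k},1_{H'_k})$ as a linear sequence.*

*Proof.* Fix $k$. Let $z_M$ be the state of the automaton for $H$ after reading slices $0,\dots,M-1$. By Theorem 1, for $M>k$ the pairs $(i_M,z_M)$ follow, under $\mu$, a finite Markov chain whose transition matrix does not depend on $k$ or $M$.

Call a state of this chain *good* if it lies in a bottom strongly connected component whose set of automaton states satisfies the Muller condition. Almost surely the chain enters a bottom component and visits each of its states infinitely often. The local functions

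$$f_{k,M}=[(i_M,z_M)\text{ is good}]$$

therefore converge to $1_{H_k}$ almost surely and in $L^2(\mu)$. Define $f'_{k,M}$ in the same way for $H'$.

Now run the two automata along the sum (5), the first on $x$ and the second on $x'$. Let $S$ be the matrix on triples $(j,z,z')$ that moves $j$ with weight $T$ and updates $z$ and $z'$ by the two assignments in the first letter of $j$, read as unmarked. Let $S_1$ do the same with marked input. Let $\hat\lambda$ be $\lambda$ with the initial states attached. Let $G$ map $(j,z,z')$ to $j$, with weight $1$ if both of the resulting chain states are good and weight $0$ otherwise. For $k<M<N$, equation (5) becomes

$$q_N(f_{k,M},f'_{k,M})=\hat\lambda\,S^k\,S_1\,S^{M-k-1}\,G\,T^{N-1-M}\rho .$$

Apply Lemma 2 in $N$. The result is $q(f_{k,M},f'_{k,M})$. This is bounded and, by continuity of $q$, converges as $M\to\infty$. A second application of Lemma 2 gives

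$$q(1_{H_k},1_{H'_k})=\hat\lambda\,S^k\,\bigl(S_1S^\circ GT^\circ\rho\bigr).\qquad∎$$

We call the following algorithm **Z-procedure**.

1. Compute the periodic network. Split the relevant instances of the query into finitely many families, each a single instance or indexed by $k\in\mathbb N$.
2. Let $e$ be the indicator of $E$, and compute $\mu(E)=q(e,1)$. If it is $0$, report that the evidence is impossible and stop.
3. For each family and each value $a$, let $c_{k,a}$ indicate that $E$ holds and instance $k$ has value $a$. Compute the linear sequences
$$\alpha_a(k)=\frac{q(c_{k,a},1)}{\mu(E)},$$
$$\delta(k)=\sum_a\Bigl(q(c_{k,a},c_{k,a})-2\alpha_a(k)\,q(c_{k,a},e)+\alpha_a(k)^2\,q(e,e)\Bigr).$$
4. Output these sequences. Instance $k$ is *returned*, with answer $(\alpha_a(k))_a$, exactly when $\delta(k)=0$.

For any given instance, the last test is a finite calculation with rational numbers.

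**The Soundness and Completeness of Z-procedure**

**Theorem 3** *For every well-formed inference problem, with a finite or infinite window, and every complete query, Z-procedure halts. It reports impossible evidence exactly when $P(E)=0$ for all induced $P$. Otherwise:*

1. *It is sound: each returned answer is correct.*
2. *It is complete: each relevant ground instance that has a correct answer is returned with that answer, which is unique and rational.*

*The same holds when the query is a temporal condition with at most one free time variable, and when the evidence includes a closed temporal condition.*

*Proof.* Every step is effective by Proposition 1, Lemma 6 and the closure properties of linear sequences. By Theorem 1, $\mu(E)=0$ exactly when $P(E)=0$ for all $P\in\mathcal G$.

Suppose $\mu(E)>0$. Put $f_{k,a}=c_{k,a}-\alpha_a(k)e$. Then $|f_{k,a}|\le1$, and $\delta(k)=\sum_aq(f_{k,a},f_{k,a})$ is a sum of nonnegative terms. By Theorem 2, $\delta(k)=0$ exactly when $P(f_{k,a})=0$ for all $a$ and all $P\in\mathcal G$. This says that $(\alpha_a(k))_a$ is a correct answer, which proves soundness.

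Conversely, suppose instance $k$ has a correct answer. Taking $P=\mu$ in Definition 3 shows that this answer is $(\alpha_a(k))_a$. By the same equivalence, $\delta(k)=0$. ∎

For a finite window, all relevant variables can be placed in the core, and the assumption on combining rules is not used. Theorem 3 thus covers the setting of [20, Theorem 3].

**The Cost of Z-procedure**

We measure cost in terms of the periodic network, given by the tables of its first two slices. We claim no bound for the translation in Proposition 1.

Our lower bounds are stated for networks, but they apply to knowledge bases. To encode a periodic network, take the window $[0,\infty)$, one predicate for each $u\in U$ and one sentence for each table entry. Guard the sentences by $zero(t)$ or its negation, with $C=\{zero(0)\}$. Give each atom that has parents an additional unconditional sentence, which puts it in $RAS$. Let the combining rule keep the sentence with the most antecedents. The same encoding, without guards, handles shift-invariant networks on $U\times\mathbb Z$.

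**Theorem 4** *The following problems are PSPACE-complete for periodic networks.*

1. *Does a given node have a correct answer? The evidence is a list of conditions $X_{(u,k)}=a$, each imposed for one $k$ or for all $k$. Slice numbers are in binary.*
2. *Is there exactly one induced distribution?*

*Proof.* We use the fact that iterated matrix products and determinants, over $\mathbb Q$ and $\mathbb Q[z]$, are computable in logspace-uniform NC, and hence in polylogarithmic space [7].

For the first problem, the automata need only count up to the largest slice number and record a violation. The matrices $K,T,S,S_1$ and the vectors $\lambda,\rho$ have exponential dimension, and their entries are computable in polynomial space. The value $\delta(k)$ is obtained from them by a fixed number of rounds of arithmetic, matrix powers with at most exponential exponents, sign tests, graph reachability and the operation $K\mapsto K^\circ$. By Cramer's rule, the last operation reduces to polynomial determinants and division of truncated power series, which is a triangular linear system. Each round takes space polylogarithmic in the size of an exponentially large input. Recomputing intermediate bits on demand gives a polynomial space algorithm.

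For the second problem, let $1_w$ indicate that the history begins with $w\in\Sigma^k$. By Theorem 2, $\mathcal G=\{\mu\}$ exactly when all the nonnegative numbers

$$q\bigl(1_w-\mu(1_w),\,1_w-\mu(1_w)\bigr)=q(1_w,1_w)-\mu(1_w)^2$$

vanish. For $y\in\Sigma$, let $T_y$ keep the rows of $T$ whose first letter has both assignments equal to $y$, and be zero elsewhere. Let $T'_y$ keep the rows whose first letter has its first assignment equal to $y$. Put $b=T^\circ\rho$. By (5), Lemma 2 and $\mu(1_w)=q(1_w,1)$, the sum of these numbers over $w\in\Sigma^k$ is

$$\lambda\Bigl(\sum_yT_y\Bigr)^kb-(\lambda\otimes\lambda)\Bigl(\sum_yT'_y\otimes T'_y\Bigr)^k(b\otimes b).$$

Let $\nu$ be the dimension of $T$. By the Cayley–Hamilton theorem, this sequence vanishes identically if its first $\nu+\nu^2$ terms do. Each of these terms can be tested in polynomial space.

For hardness, take a deterministic machine with a polynomial space bound that accepts by entering a permanent accepting state on its first cell. Let slice $k$ hold its configuration after $k$ steps on a given input, with one node per cell. Each such node has at most three parents. Add a bit $Y_k$ that is $1$ if the first cell of slice $k$ shows acceptance, and that copies $Y_{k+1}$ otherwise.

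If the machine accepts, every $Y_k$ is $1$ almost surely, and the induced distribution is unique. If it does not, the point masses with $Y\equiv0$ and $Y\equiv1$ are both induced. Then $Y_0$ has no answer, even with empty evidence. ∎

**The Limits of Exact Query Answering**

Theorem 3 decides whether an equation between a posterior and a rational number is entailed. Three nearby problems cannot be decided.

**Theorem 5** *The following are undecidable for well-formed problems with empty evidence.*

1. *Whether $P(A)\le1/2$ for all induced $P$, where $A$ is a ground p-atom.*
2. *Whether a variable has a correct answer, if predicates may have two time attributes.*
3. *Whether a variable has a correct answer, if combining rules may use the values of time stamps.*

*Proof.* (1) Take a probabilistic finite automaton with rational transitions over an alphabet $\Lambda$, and let $acc(w)$ be its acceptance probability on $w$. It is undecidable whether $acc(w)>1/2$ for some $w$ [21, 12]. For each $t\in\mathbb Z$ introduce five nodes.

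- $in(t)$ is a root, uniform on $\Lambda\cup\{\#\}$.
- $st(t)$ has parents $in(t)$ and $st(t-1)$. It is drawn from the automaton's initial law if $in(t)=\#$, and otherwise makes one transition on $in(t)$.
- $link(t)$ has a single value, and has parents $in(t)$ and $link(t+1)$.
- $sw(t)$ is a bit with parents $link(t)$ and $sw(t-1)$. It copies $sw(t-1)$.
- $out(t)$ has parents $sw(t)$ and $st(t)$. It is a fair bit if $sw(t)=0$. Otherwise it indicates whether $st(t)$ is accepting.

This graph has no cycle. Every $sw$ node is a descendant of every $in$ node and of no $st$ node.

Let $H_w$ be the event that the input up to time $0$ ends in $\#w$, where $w\in\Lambda^*$. Under any induced $P$ the inputs are independent and uniform, so the $H_w$ partition the space up to a null set. Apply (1) in turn to $st(-|w|),\dots,st(0)$ and $out(0)$, with $sw(0)$ and the inputs that define $H_w$ included in $F$. This gives

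$$P(out(0)=1)=\tfrac12+\sum_wP\bigl(H_w,\ sw(0)=1\bigr)\bigl(acc(w)-\tfrac12\bigr).$$

So the inequality is entailed if $acc(w)\le1/2$ for all $w$.

Conversely, suppose $acc(w)>1/2$. Sample the inputs, and set every $sw(t)$ equal to $1_{H_w}$. Sample the $st$ and $out$ nodes with fresh randomness. This is well defined because almost surely each time is preceded by a $\#$. The $link$ and $sw$ nodes obey their deterministic tables. For every other node, the nondescendants do not depend on the randomness used at that node. Hence (1) holds, and $P(out(0)=1)>1/2$.

(2) Let $cell(s,t)$ be computed from finitely many cells $cell(s+c,t-1)$ by the rule of a one-dimensional cellular automaton. The induced distributions are all the distributions on its space-time diagrams over $\mathbb Z^2$. The rows of these diagrams form the limit set of the automaton, which is nonempty and shift invariant. So $cell(0,0)$ has an answer exactly when the limit set is a single configuration. Kari [16] proved this property undecidable.

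(3) For $t\le0$, let the combining rule make $X_t$ a fair bit if a given Turing machine halts within $|t|$ steps, and a copy of $X_{t-1}$ otherwise. Then $X_0$ has an answer exactly when the machine halts. ∎

Z-procedure describes the instances that have answers as the zeros of $\delta$. By the Skolem–Mahler–Lech theorem, the zeros of a linear sequence form a finite set together with finitely many arithmetic progressions. One may want the set in that form.

**Proposition 2** *The problem of computing, in that form, the set of times at which a query has an answer is Turing equivalent to the problem of computing the zero set of a linear sequence.*

*Proof.* Theorem 3 gives one reduction. For the other, let $u_k=aS^kb$, with $S$ of dimension $r$. Scaling $a$, $S$ and $b$ by positive rationals does not change the zeros. We may therefore assume that $a$ and the rows of $S$ have $\ell_1$-norm at most $1$, and that $\|b\|_\infty\le1$.

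Define a Markov chain $Z_k$ on the row vectors $0,\pm e_1,\dots,\pm e_r$. It starts at $\operatorname{sgn}(a_i)e_i$ with probability $|a_i|$. It moves from $\pm e_i$ to $\pm\operatorname{sgn}(S_{ij})e_j$ with probability $|S_{ij}|$. All remaining probability goes to the absorbing state $0$. The mean of $Z_k$ is $aS^k$.

Add bits $Y_k$ that copy $Y_{k+1}$, and bits $O_k$ that equal $1$ with probability $(1+Y_kZ_kb)/2$. By (1), $Y_k$ is independent of $Z_k$, so $P(O_k=1)=(1+P(Y_k=1)\,u_k)/2$. Both $Y\equiv0$ and $Y\equiv1$ occur in induced distributions. Hence $O_k$ has an answer exactly when $u_k=0$. ∎

A recent draft of Jian and He [15, Theorem 1.1] states an algorithm that computes such zero sets. Granting that result, the output of Z-procedure can always be put in this explicit form. None of our theorems depends on it.

## 6 Application

We return to Section 2, with the window $\mathbb Z$ and $C=\{SHOCK(-1)\}$. Typical sentences are

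$$P(type(t,labile)\mid type(t-1,labile))=1,$$
$$P(rhythm(t,af)\mid rhythm(t-1,nsr),\,type(t,labile))=0.3\leftarrow\neg SHOCK(t-1),$$
$$P(rhythm(t,nsr)\mid type(t,labile))=0.9\leftarrow SHOCK(t-1).$$

All atoms are made relevant as in the encoding of Section 5.

The example is small enough to solve by hand. In an induced distribution the type is constant, and the probability $\theta$ of *labile* can be any number in $[0,1]$. Given the type, each untreated step multiplies the deviation of the probability of *nsr* from $1/2$ by $0.8$ or by $0.4$. Infinitely many such steps precede each $t<0$, so the deviation there is zero. For $t\ge0$,

$$P(rhythm(t,nsr))=\tfrac12+(1-\theta)(0.1)(0.8)^t+\theta\,(0.4)(0.4)^t .$$

This is independent of $\theta$ exactly when $2^t=4$. By Theorem 3, Z-procedure returns the instances $t<0$, with probability $1/2$ for *nsr*, and the isolated instance $t=2$, with probability $0.564$. It returns no others. If the evidence $type(0,labile)$ is added, every instance has an answer.

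A second example shows why it is not enough to cut the network and try every assignment at the cut. Let $Y_t$ be a bit that copies $Y_{t-1}$, let $B$ be an untimed fair bit, and query $O=Y_0\oplus B$. Then $B$ is independent of $Y_0$, and the answer is $1/2$. Now make $B$ a parent of every $Y_t$, without changing the copying rule. Every fixed value at a cut still gives $1/2$. But the distribution with $Y\equiv B$ is now induced, and it gives $P(O=1)=0$. The query has no answer. The ancestral sets in (4) account for this dependence between the cut and its ancestors.

## 7 Related Work

The language and the notion of a correct answer are due to Ngo, Haddawy and Helwig [20]. Ngo and Haddawy [19] developed the framework further for acyclic programs. Bayesian logic programs [17] require each variable to have finitely many ancestors. Milch et al. [18] allow arcs that are active only in some worlds, under conditions that yield a unique distribution. Shen et al. [23] turn recursive loops into two-slice dynamic networks.

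The closest work in its aims is that of Pfeffer and Koller [22]. They admit infinite chains of ancestors, show that a model exists but need not be unique, and give an anytime approximation algorithm. Their language allows recursion that is not temporal, and in that respect it is more general than ours. Singla and Domingos [24] for Markov logic, and Deveaux and Fernández [11] for partially ordered models, study the set of consistent measures and give sufficient conditions for uniqueness. The compactness argument in Lemma 1 is standard in this literature. These results do not provide a terminating test of whether all models agree on a query.

If all influence runs forward in time and the evidence is finite, that test reduces to the theory of finite Markov chains with an infinite past, which goes back at least to Blackwell [6]. Baier et al. [5] use finite chains in a related way to give semantics to cyclic networks. When influence runs both ways, the values at a cut can depend on unboundedly many variables inside it, as in Theorem 5. To our knowledge, the criterion of Theorem 2 and the decision procedures of Theorems 3 and 4 are the first for this case. Aghamov et al. [1] study a different question, conditional independence over time in dynamic networks with a given initial slice, and prove it Skolem-hard. The embedding of recurrences into Markov chains used in Proposition 2 is a known device; see [2].

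Several tools are borrowed. Ultimate periodicity of temporal logic programs goes back to Chomicki and Imieliński [8]. The operators $R_A$ are a partial-order version of Hoeffding's decomposition [14], and the identity $\mathbb E_A\mathbb E_{A'}=\mathbb E_{A\cap A'}$ is lattice conditional independence [3]. The polytopes $\mathcal G_N$ are relatives of the no-signalling polytopes of a causal order [13]. Running two copies of a process to compute a squared norm appears in equivalence testing for probabilistic automata [9]. The use of bottom components in Lemma 6 is standard in probabilistic verification [10].

Two questions remain open here. One is the exact complexity when the input is a first-order knowledge base. The other is whether the greatest probability of a query without an answer can be approximated to any prescribed accuracy, which Theorem 5 does not exclude.

## References

[1] R. Aghamov et al. Temporal properties of conditional independence in dynamic Bayesian networks. arXiv:2511.10266, 2025.

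[2] S. Akshay, T. Antonopoulos, J. Ouaknine and J. Worrell. Reachability problems for Markov chains. *Information Processing Letters* 115, 2015.

[3] S. A. Andersson and M. D. Perlman. Lattice models for conditional independence in a multivariate normal distribution. *Annals of Statistics* 21, 1993.

[4] K. R. Apt and M. Bezem. Acyclic programs. *New Generation Computing* 9, 1991.

[5] C. Baier, C. Dubslaff, H. Hermanns and N. Käfer. On the foundations of cycles in Bayesian networks. arXiv:2301.08608, 2023.

[6] D. Blackwell. Finite non-homogeneous chains. *Annals of Mathematics* 46, 1945.

[7] A. Borodin, S. Cook and N. Pippenger. Parallel computation for well-endowed rings and space-bounded probabilistic machines. *Information and Control* 58, 1983.

[8] J. Chomicki and T. Imieliński. Temporal deductive databases and infinite objects. *PODS*, 1988.

[9] C. Cortes, M. Mohri and A. Rastogi. $L_p$ distance and equivalence of probabilistic automata. *International Journal of Foundations of Computer Science* 18, 2007.

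[10] C. Courcoubetis and M. Yannakakis. The complexity of probabilistic verification. *Journal of the ACM* 42, 1995.

[11] V. Deveaux and R. Fernández. Partially ordered models. arXiv:1002.4868, 2010.

[12] H. Gimbert and Y. Oualhadj. Probabilistic automata on finite words: decidable and undecidable problems. *ICALP*, 2010.

[13] S. Gogioso and N. Pinzani. The geometry of causality. arXiv:2303.09017, 2023.

[14] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 1948.

[15] W. Jian and K. He. Decidability of the Skolem problem for integer linear recurrence sequences. arXiv:2612.20482, 2026.

[16] J. Kari. The nilpotency problem of one-dimensional cellular automata. *SIAM Journal on Computing* 21, 1992.

[17] K. Kersting and L. De Raedt. Bayesian logic programs. arXiv:cs/0111058, 2001.

[18] B. Milch, B. Marthi, D. Sontag, S. Russell, D. L. Ong and A. Kolobov. Approximate inference for infinite contingent Bayesian networks. *AISTATS*, 2005.

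[19] L. Ngo and P. Haddawy. Answering queries from context-sensitive probabilistic knowledge bases. *Theoretical Computer Science* 171, 1997.

[20] L. Ngo, P. Haddawy and J. Helwig. A theoretical framework for context-sensitive temporal probability model construction with application to plan projection. *UAI*, 1995.

[21] A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

[22] A. Pfeffer and D. Koller. Semantics and inference for recursive probability models. *AAAI*, 2000.

[23] Y.-D. Shen, Q. Yang, J.-H. You and L.-Y. Yuan. Deriving a stationary dynamic Bayesian network from a logic program with recursive loops. arXiv:cs/0506095, 2005.

[24] P. Singla and P. Domingos. Markov logic in infinite domains. *UAI*, 2007. arXiv:1206.5292.

[25] W. Thomas. Languages, automata, and logic. In *Handbook of Formal Languages*, volume 3. Springer, 1997.
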